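\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sa}{\mathcal{S}}

\begin{document}

\title{Localized square roots of matrices without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bounded positive semidefinite matrices indexed by the vertices of a connected, locally finite graph. Localization is measured by the distance, in operator norm, to the matrices of bandwidth $k$. We prove that every exponentially localized matrix $A$ of this kind can be written $A=B^*B$, with $B$ exponentially localized and possibly rectangular, if and only if the graph is Gromov hyperbolic. On hyperbolic graphs the estimates do not involve the bottom of the spectrum, a decay $k^{-s}$ of $A$ gives the optimal decay $k^{-s/2}$ of $B$, and boundedly many rows per vertex suffice when the degrees are bounded. On every other graph, including $\ZZ^2$, some nearest neighbour matrix has no factor with decay $o(1/k)$. For nearest neighbour matrices the principal square root already has decay $O(1/k)$.
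\end{abstract}

\section{Introduction}

Square roots of covariance matrices are needed to simulate Gaussian fields, to define diffusion coefficients and to run ensemble Kalman filters. In many of these problems the coordinates are attached to sites in space and distant sites are weakly correlated. One would like the square root to have the same property.

This question is well understood for positive definite matrices with a bounded inverse. The usual types of off-diagonal decay are inherited by the inverse, the principal square root and the Cholesky factors; see~\cite{benzi-golub,demko,jaffard,ksw}. These estimates deteriorate as the least eigenvalue goes to zero.

The least eigenvalue also governs the Taylor expansion of the principal square root $\varphi(Q)=Q^{1/2}$ obtained by Del Moral and Niclas~\cite{dmn}. At a scalar base point $cI$, however, their remainder estimate extends by continuity to the boundary of the cone. If $p_n$ is the Taylor polynomial of degree $n\geq 1$ of the square root at $c$, it reads
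\begin{equation}\label{taylor}
0\leq Q\leq cI\quad\Longrightarrow\quad
\Vert \varphi(Q)-p_n(Q)\Vert\leq \sqrt{c}~\binom{2n}{n}4^{-n}\leq \sqrt{c/n}.
\end{equation}
Thus the principal root of a singular band matrix is within $O(k^{-1/2})$ of a matrix of bandwidth $k$. Best polynomial approximation improves this to $O(1/k)$; see~\cite{bbds,schweitzer} for power law estimates of this type. The discrete Laplacian on $\ZZ$, whose principal root has symbol $2|\sin(t/2)|$, shows that one cannot go further.

In the applications above only the identity $B^*B=A$ matters, and the discrete Laplacian has a factor of bandwidth one, the discrete gradient. The aim of this article is to decide when this freedom can replace the spectral gap. The answer depends only on the large scale geometry of the index set.

Let $X$ be the vertex set of a connected, locally finite graph, with path distance $d$. For Hilbert spaces $E,F$, we identify a bounded operator $T:\ell^2(X;F)\rightarrow\ell^2(X;E)$ with its matrix $(T(x,y))_{x,y\in X}$. We say that $T$ has \emph{bandwidth} $k$ if $T(x,y)=0$ whenever $d(x,y)>k$. For real $k\geq 0$ we set
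$$
e_k(T)=\min\left\{\Vert T-T'\Vert~:~T'\mbox{ has bandwidth }k\right\},
$$
where $\Vert\cdot\Vert$ is the operator norm. The minimum exists by weak compactness. Note that $\Vert T(x,y)\Vert\leq e_k(T)$ when $d(x,y)>k$. We call $T$ \emph{exponentially localized} if $e_k(T)=O(e^{-\alpha k})$ for some $\alpha>0$. On a Euclidean lattice this is equivalent to exponential decay of the entries.

Let $\Sa^0(X)$ be the cone of bounded, real, symmetric, positive semidefinite matrices on $\ell^2(X)$. A \emph{root} of $A\in\Sa^0(X)$ is an operator
$$
B:\ell^2(X)\rightarrow\ell^2(X;E)\quad\mbox{such that}\quad B^*B=A,
$$
with $E=\RR^N$ or $E=\ell^2$. Equivalently $A=\sum_i B_i^*B_i$, where the square matrices $B_i$ are the coordinates of $B$. When $E=\RR^N$ we say that the root has $N$ \emph{terms}.

The Gromov product at a vertex $o$ is $(x|y)_o=\frac12\left(d(o,x)+d(o,y)-d(x,y)\right)$. Given $\delta\geq 1$, the graph is \emph{$\delta$-hyperbolic} if, for all vertices $o,x,y,z$,
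\begin{equation}\label{hyp}
(x|z)_o\geq \min\{(x|y)_o,(y|z)_o\}-\delta .
\end{equation}
It is \emph{hyperbolic} if this holds for some $\delta$. Examples are $\ZZ$, strips of finite width, trees, regular tilings of the hyperbolic plane and Cayley graphs of hyperbolic groups. Euclidean lattices of dimension at least two are not hyperbolic. We refer to~\cite[Chapter III.H]{bh} for background.

\begin{theo}\label{theo-root}
Assume that $X$ is $\delta$-hyperbolic. Let $\theta\in(0,1)$, and let $\omega:[1,\infty)\rightarrow[0,\infty)$ be nonincreasing, with $\omega(2k)\leq\theta\,\omega(k)$ for all $k\geq1$. Let $A\in\Sa^0(X)$ satisfy
$$
\Vert A\Vert\leq\omega(1)\qquad\mbox{and}\qquad e_k(A)\leq\omega(k)\quad\mbox{for all }k\geq 1.
$$
Then $A$ has a root $B$ such that
\begin{equation}\label{main}
e_{Ck}(B)^2\leq C\left(\omega(k)+\omega(1)\,e^{-k}\right)\quad\mbox{for all }k\geq 1,
\end{equation}
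where $C$ depends only on $\delta$ and $\theta$. If all degrees are at most $\Delta$, the root can be chosen with a finite number of terms, depending only on $\delta$ and $\Delta$.
\end{theo}

\begin{theo}\label{theo-lower}
Assume that $X$ is not hyperbolic. Then there is a matrix $A\in\Sa^0(X)$ of bandwidth one, with $\Vert A\Vert\leq4$, such that every root $B$ of $A$ satisfies
$$
\limsup_{k\rightarrow\infty}~k\,e_k(B)\geq c,
$$
where $c>0$ is an absolute constant.
\end{theo}

\begin{cor}\label{cor}
For a connected, locally finite graph $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is hyperbolic.
\item[(ii)] Every exponentially localized $A\in\Sa^0(X)$ has an exponentially localized root.
\item[(iii)] For every $s>0$, every $A\in\Sa^0(X)$ with $e_k(A)=O(k^{-s})$ has a root with $e_k(B)=O(k^{-s/2})$.
\item[(iv)] Every $A\in\Sa^0(X)$ of bandwidth one has a root with $e_k(B)=o(1/k)$.
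\end{enumerate}
\end{cor}

Indeed, (i) implies (ii) and (iii) by theorem~\ref{theo-root}, with $\omega(k)$ a multiple of $e^{-\alpha k}$ or of $k^{-s}$. Each of these implies (iv), and (iv) implies (i) by theorem~\ref{theo-lower}.

We now comment on these statements and on their relation to earlier work.

For band matrices there are only two regimes. Either all of them have exponentially localized roots, or the rate $1/k$ of the principal root cannot be improved in the worst case. Theorem~\ref{theo-root} also applies to finite graphs, for instance to $r\times r$ matrices with the distance $|i-j|$. Its constants then depend neither on $r$ nor on the least eigenvalue.

The passage from $\omega$ to $\sqrt{\omega}$ cannot be avoided on any infinite graph. Choose disjoint pairs $\{x_l,y_l\}$ on a geodesic ray with $d(x_l,y_l)=2^l$. Let $A$ be the direct sum over these pairs of the $2\times2$ matrices with all entries equal to $\omega(2^l)/2$, extended by zero. This matrix satisfies the assumptions of theorem~\ref{theo-root}. The columns $x_l$ and $y_l$ of any root coincide, and have squared norm $\omega(2^l)/2$. For $k<2^{l-1}$ the balls of radius $k$ around $x_l$ and $y_l$ are disjoint, so that $e_k(B)^2\geq\omega(2^l)/4$. In particular the exponent $s/2$ is optimal. The exponential term in (\ref{main}) is also needed in general, as explained at the end of section~\ref{sec-lower}. We do not determine the best exponential rate or the least number of terms, and our root need not share the symmetries of $A$.

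The closest earlier results for singular matrices assume either exact sparsity or translation invariance. In the first setting, every positive semidefinite matrix with the pattern of a given finite graph is a sum of positive semidefinite matrices supported on cliques if and only if the graph is chordal~\cite{ahmr}. Triangular factorizations of infinite matrices with finitely many nonzero entries in each row are studied in~\cite{pw}. Corollary~\ref{cor} is an analogue of the chordal theorem in which exact zeros are replaced by decay.

In the second setting, the Fej\'er--Riesz theorem and its operator version~\cite{rosenblum} cover banded Toeplitz matrices on $\ZZ$. Bony~\cite{bony} proved that a nonnegative $C^{2m}$ function of one variable is a sum of two squares of $C^m$ functions. This is the counterpart of (iii) for scalar symbols. Korobenko and Sawyer~\cite{ks} treat matrix functions of several variables under additional differential inequalities. For scalar banded Toeplitz matrices on a lattice of any dimension, the decomposition of Fefferman and Phong~\cite{fp} into squares of $C^{1,1}$ functions gives roots with $e_k(B)=O(k^{-2})$. By theorem~\ref{theo-lower}, this fails from dimension two on without translation invariance.

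Several ingredients of the proofs are borrowed. We use the parallel sum of~\cite{ad}, in a way related to the Schur complement approach to the Fej\'er--Riesz theorem~\cite{dw}. The random product in lemma~\ref{lem-inverse} is a variant of the randomized product formula of Campbell~\cite{campbell}. The chain metric is due to Frink~\cite{frink}, and the partition used to reduce the number of terms follows Roe~\cite{roe}. Signed cycles are the classical obstruction in the chordal theorem. Lemma~\ref{lem-cycle} is a form of the known characterization of hyperbolicity by detours~\cite{bonk}, and we include its short proof.

\section{Proof of theorem~\ref{theo-root}}

We add to $A$ an increasing sequence of positive matrices $H_n$ which make it diagonal behind a front moving away from a base point. The matrix $A-A(A+H_n)^{-1}A$ is the conditional covariance of a Gaussian vector with covariance $A$, observed in a noise with covariance $H_n$. Its increments are concentrated near the front. Along the front we only prove a small power decay, in an auxiliary metric. Hyperbolicity turns this into exponential decay for $d$.

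We start with the estimate that provides this power decay. For a metric $\rho$ on a finite set, we define $\rho$-bandwidth and $e^{\rho}_R$ as above, with $\rho$ in place of $d$.

\begin{lem}\label{lem-inverse}
Let $Y=\sum_a Y_a$ be a finite sum of symmetric matrices, where $Y_a$ has $\rho$-bandwidth $r_a\geq0$. If $Y\geq I$, then for all $R>0$
$$
e^{\rho}_R(Y^{-1})\leq c_0\,\Sigma\,R^{-1/2}\qquad\mbox{with}\qquad \Sigma=\sum_a\Vert Y_a\Vert\sqrt{r_a},
$$
where $c_0$ is an absolute constant.
\end{lem}

\begin{proof}
We may assume that $Y_a\neq0$ and, by a limiting argument, that $r_a>0$. Fix a real $t\neq0$ and set $\nu_a=t^2\Sigma\Vert Y_a\Vert/\sqrt{r_a}$ and $\nu=\sum_a\nu_a$. Let $J$ be a Poisson variable with mean $\nu$. Independently, let $a_1,a_2,\ldots$ be independent indices with law $(\nu_a/\nu)_a$. The ordered product
$$
G=\prod_{1\leq j\leq J}\left(I+it\,Y_{a_j}/\nu_{a_j}\right)
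$$
has $\rho$-bandwidth $L=\sum_{j\leq J}r_{a_j}$. By symmetry of $Y_a$ we have $\Vert I+itY_a/\nu_a\Vert^2=1+t^2\Vert Y_a\Vert^2/\nu_a^2$. Consequently
$$
\EE\,G=e^{itY},\qquad
\EE\Vert G\Vert^2\leq\exp\Big(\sum_a t^2\Vert Y_a\Vert^2/\nu_a\Big)=\exp(1),\qquad
\EE\,L=t^2\Sigma^2 .
$$
The matrix $\EE(G\,1_{L\leq R})$ has $\rho$-bandwidth $R$. The Cauchy--Schwarz and Markov inequalities give
$$
e^{\rho}_R(e^{itY})\leq \EE\left(\Vert G\Vert\,1_{L>R}\right)\leq 2\,|t|\,\Sigma\,R^{-1/2}.
$$
Fix a smooth function $f$ on $\RR$ with $f(y)=1/|y|$ for $|y|\geq1$. Since $f$ and $f''$ are square integrable, $f(y)=\int g(t)e^{ity}dt$ with $\int(1+|t|)|g(t)|dt<\infty$. Now $Y^{-1}=f(Y)$ and $e^{\rho}_R$ is a seminorm, so the estimate follows by integration. Taking real parts gives a real approximant.
\end{proof}

By homogeneity we assume that $\omega(1)=1$. In this section $C$ denotes constants that depend only on $\delta$ and $\theta$. We fix a vertex $o$ and write $h(x)=d(o,x)$ and $(x|y)=(x|y)_o$. Functions on $X$ are identified with diagonal matrices.

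In steps 1 to 3 we replace $X$ by a ball centred at $o$, with the restriction of $d$, and $A$ by its compression to this ball. Thus $X$ is finite. It still contains the geodesics from $o$ to its points, and the assumptions on $A$ are preserved.

\paragraph{Step 1: construction of the root.}
For integers $l\geq0$ we set
$$
\lambda=\frac{\log 2}{2\delta},\qquad\kappa=\frac{\lambda}{40},\qquad k_l=2^l,\qquad
\epsilon_l=2\,\omega\left(\max\{1,k_l/2\}\right)+e^{-\kappa k_l}.
$$
The sequence $\epsilon_l$ is nonincreasing, $2\leq\epsilon_0\leq3$, and $\epsilon_{l+1}\leq\max\{\theta,e^{-\kappa}\}\,\epsilon_l$ for $l\geq1$. Hence
\begin{equation}\label{geom}
\sum_{l\geq p}\sqrt{\epsilon_l}\leq C\sqrt{\epsilon_p}\qquad\mbox{and}\qquad\sum_{l\geq p}\epsilon_l\leq C\epsilon_p .
\end{equation}
Choose symmetric matrices $T_l$ of bandwidth $k_l$ with $\Vert A-T_l\Vert\leq\omega(k_l)$. Put $A_0=T_0$ and $A_l=T_l-T_{l-1}$ for $l\geq1$. Then $A=\sum_lA_l$, the matrix $A_l$ has bandwidth $k_l$, and $\Vert A_l\Vert\leq\epsilon_l$.

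For integers $m\geq0$, let $Q_{l,m}$ be the indicator of the annulus $\{mk_l\leq h<(m+1)k_l\}$, and let $P_{l,m}=Q_{l,m}+Q_{l,m+1}$. The matrix $A_l$ is block tridiagonal with respect to these annuli, so that
$$
A_l=\sum_{m\geq0}A_{l,m}\qquad\mbox{with}\qquad A_{l,m}=P_{l,m}A_lP_{l,m}-Q_{l,m+1}A_lQ_{l,m+1}.
$$
For $n\in\ZZ$ we define
$$
H_n=\sum_{(l,m)\,:\,mk_l<n+2k_l}\left(3\epsilon_lP_{l,m}-A_{l,m}\right)\qquad\mbox{and}\qquad M_n=A+H_n .
$$
Since $\Vert A_{l,m}\Vert\leq2\epsilon_l$, each summand lies between $\epsilon_lP_{l,m}$ and $5\epsilon_lP_{l,m}$. Thus $H_n$ is nondecreasing in $n$, and
\begin{equation}\label{H-bounds}
0<D_n:=\sum_{l\geq0}\epsilon_l\,1_{\{h<n+2k_l\}}~\leq~H_n~\leq~10\sum_{l\geq0}\epsilon_l\,1_{\{h<n+4k_l\}} .
\end{equation}
By construction we also have
\begin{equation}\label{M-form}
M_n=\mbox{(a diagonal matrix)}+\sum_{(l,m)\,:\,mk_l\geq n+2k_l}A_{l,m},
\end{equation}
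and only finitely many terms of this sum are nonzero. For $n>\max h$, the matrix $M_n$ is a fixed diagonal matrix $M_{\infty}\geq I$. Since $0\leq A\leq M_n$, we have
\begin{equation}\label{parallel}
0\leq A-AM_n^{-1}A=H_n-H_nM_n^{-1}H_n\leq H_n,
\end{equation}
and $H_n\rightarrow0$ as $n\rightarrow-\infty$ by (\ref{H-bounds}).

We now set
$$
Z_n=D_n^{1/2}\left(M_n^{-1}-M_{n+1}^{-1}\right)D_n^{1/2}\qquad\mbox{and}\qquad\Theta_n=\varphi(Z_n)\,D_n^{-1/2}.
$$
From $D_n\leq M_n\leq M_{n+1}$ we get $0\leq Z_n\leq I$. The matrices $M_n$ and $M_{n+1}$ commute with $1_{\{h<n\}}$ and coincide on its range. Therefore the nonzero rows and columns of $Z_n$, $\varphi(Z_n)$ and $\Theta_n$ all lie in $\{h\geq n\}$. We have $\Theta_n^*\Theta_n=M_n^{-1}-M_{n+1}^{-1}$. Summing over $n$ and using (\ref{H-bounds}) and (\ref{parallel}), we find that for every $n_0\in\ZZ$
\begin{equation}\label{two-sums}
\sum_{n\geq n_0}\Theta_n^*\Theta_n\leq D_{n_0}^{-1}
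\qquad\mbox{and}\qquad
\sum_{n<n_0}A\Theta_n^*\Theta_nA=A-AM_{n_0}^{-1}A\leq H_{n_0}.
\end{equation}
In particular
$$
A=AM_{\infty}^{-1}A+\sum_{n\in\ZZ}(\Theta_nA)^*(\Theta_nA).
$$

To obtain a root it remains to attach each row to a vertex. We attach row $x$ of $M_{\infty}^{-1/2}A$ to $x$. For $h(x)\geq n$, we attach row $x$ of $\Theta_nA$ to a vertex $v(n,x)$ which lies on a geodesic from $o$ to $x$, at distance $\max\{n,0\}$ from $o$. Let $\Gamma$ be the operator formed by the rows of all the $\Theta_nA$. Then $\Gamma$ and $M_{\infty}^{-1/2}A$ together form a root $B$ of $A$, with $E=\ell^2$.

\paragraph{Step 2: localization along the front.}
We claim that for all $n\in\ZZ$ and $k\geq1$ there is a matrix $S_n$, with rows and columns in $\{h\geq n\}$, such that
\begin{equation}\label{front}
\Vert\varphi(Z_n)-S_n\Vert\leq Ce^{-\lambda k/8}
\qquad\mbox{and}\qquad
S_n(x,z)\neq0~\Longrightarrow~(x|z)\geq n-k .
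\end{equation}
Put $q(x,y)=\exp\left(-\lambda\left((x|y)-n\right)\right)$. Call $\sum_iq(x_{i-1},x_i)$ the weight of a chain $x_0,\ldots,x_j$ with $j\geq1$ links. A chain of weight $w$ satisfies $q(x_0,x_j)\leq2w$. To check this by induction, choose a link such that the subchains before and after it both have weight at most $w/2$. This splits the chain into at most three pieces, and $q\leq w$ for the endpoints of each piece. Two applications of (\ref{hyp}) give $q(x_0,x_j)\leq e^{2\lambda\delta}w=2w$.

For $x\neq y$, let $\rho(x,y)$ be the least weight of a chain from $x$ to $y$, and set $\rho(x,x)=0$. Then $\rho$ is a metric, and
\begin{equation}\label{rho}
\rho(x,y)\leq q(x,y)\leq2\rho(x,y)\qquad\mbox{for }x\neq y.
\end{equation}

Let $M$ be $M_n$ or $M_{n+1}$, and let $Y=D_n^{-1/2}MD_n^{-1/2}\geq I$. By (\ref{M-form}), $Y$ is the sum of a diagonal matrix and of terms
$$
Y_{l,m}=D_n^{-1/2}A_{l,m}D_n^{-1/2}\qquad\mbox{with}\qquad u:=mk_l-n\geq2k_l .
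$$
If $A_{l,m}(x,y)\neq0$, then $h(x)$ and $h(y)$ belong to $[n+u,n+2u)$, and $d(x,y)\leq u/2$. Hence $(x|y)\geq n+3u/4$, and $Y_{l,m}$ has $\rho$-bandwidth $e^{-3\lambda u/4}$. Choosing $l'$ with $u\leq k_{l'}<2u$, we see that $D_n\geq\epsilon_{l'}\geq e^{-2\kappa u}$ on $\{h<n+2u\}$. Thus $\Vert Y_{l,m}\Vert\leq2\epsilon_le^{2\kappa u}$. The diagonal term has bandwidth zero, so lemma~\ref{lem-inverse} applies with
$$
\Sigma\leq\sum_{l\geq0}2\epsilon_l\sum_{u\geq1}e^{(2\kappa-3\lambda/8)u}\leq C.
$$
Since $Z_n$ is the difference of the two inverses $Y^{-1}$, we obtain $e^{\rho}_R(Z_n)\leq CR^{-1/2}$.

Let $R\geq1$ be an integer and $\eta=e^{\rho}_R(Z_n)\leq1$. Adding $\eta I$ to a symmetric best approximant gives a matrix $Z'$ of $\rho$-bandwidth $R$ with $Z_n\leq Z'\leq Z_n+2\eta I\leq3I$. Operator monotonicity of $\varphi$ yields $\Vert\varphi(Z')-\varphi(Z_n)\Vert\leq\sqrt{2\eta}$. The Taylor polynomial $p_R(Z')$ has $\rho$-bandwidth $R^2$, so (\ref{taylor}) gives
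$$
e^{\rho}_{R^2}(\varphi(Z_n))\leq\sqrt{2\eta}+\sqrt{3/R}\leq CR^{-1/4}.
$$
It follows that $e^{\rho}_R(\varphi(Z_n))\leq CR^{-1/8}$ for all real $R>0$. We take $R=e^{\lambda k}/2$ and let $S_n$ be the compression of a best approximant to $\{h\geq n\}$. The support condition in (\ref{front}) follows from (\ref{rho}) if $x\neq z$, and from $(x|x)=h(x)\geq n$ if $x=z$. This proves the claim.

\paragraph{Step 3: localization of the root.}
Fix $p\geq0$ and write $k=k_p$. For $i\in\ZZ$, let $\Theta^{(i)}$ be the column of the $k$ matrices $\Theta_n$ with $ik\leq n<(i+1)k$. The operator $\Gamma$ splits into the blocks
$$
\Gamma_{i,j}=\Theta^{(i)}A\,Q_{p,j},\qquad i\in\ZZ,\quad j\geq0.
$$
We first estimate the blocks with $|i-j|\geq5$.

Suppose that $j\geq i+5$, and let $n_0=(i+1)k$. On the support of $Q_{p,j}$ we have $h\geq n_0+4k$. The second part of (\ref{two-sums}) and (\ref{H-bounds}) give
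$$
\Vert\Gamma_{i,j}\Vert^2\leq\Vert Q_{p,j}H_{n_0}Q_{p,j}\Vert\leq10\sum_{l>p}\epsilon_l\leq C\epsilon_p .
$$
Suppose that $j\leq i+4$. For $l\geq p+3$, the nonzero rows of $A_lQ_{p,j}$ satisfy $h<(i+5)k+k_l\leq ik+2k_l$. On these rows $D_{ik}\geq\epsilon_l$. The first part of (\ref{two-sums}) gives
\begin{equation}\label{tail}
\Vert\Theta^{(i)}(A-T_{p+2})Q_{p,j}\Vert\leq\sum_{l\geq p+3}\Vert D_{ik}^{-1/2}A_lQ_{p,j}\Vert\leq\sum_{l\geq p+3}\sqrt{\epsilon_l}\leq C\sqrt{\epsilon_p}.
\end{equation}
The matrix $T_{p+2}$ has bandwidth $4k$. If $j\leq i-5$, the nonzero rows of $T_{p+2}Q_{p,j}$ therefore lie in $\{h<ik\}$, and $\Theta^{(i)}T_{p+2}Q_{p,j}=0$. We have shown that
\begin{equation}\label{far}
|i-j|\geq5\quad\Longrightarrow\quad\Vert\Gamma_{i,j}\Vert\leq C\sqrt{\epsilon_p}.
\end{equation}

Let $\Gamma^{[p]}$ be obtained from $\Gamma$ by keeping only the blocks with $|i-j|\leq4$. An entry kept at scale $p$ is kept at scale $p+1$, and each entry is kept for $p$ large enough. The difference $\Gamma^{[p+1]}-\Gamma^{[p]}$ consists of whole blocks $\Gamma_{i,j}$ of scale $p$, all with $5\leq|i-j|\leq9$. The norm of one block diagonal is the supremum of the norms of its blocks. So (\ref{far}), applied at every scale, and (\ref{geom}) yield
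\begin{equation}\label{vertical}
\Vert\Gamma-\Gamma^{[p]}\Vert\leq\sum_{l\geq p}\Vert\Gamma^{[l+1]}-\Gamma^{[l]}\Vert\leq C\sqrt{\epsilon_p}.
\end{equation}

Now let $|i-j|\leq4$. We replace $\Gamma_{i,j}$ by the column $\Gamma'_{i,j}$ of the matrices
$$
S_nD_n^{-1/2}\,T_{p+2}\,Q_{p,j},\qquad ik\leq n<(i+1)k,
$$
with $S_n$ as in (\ref{front}). The nonzero rows of $T_{p+2}Q_{p,j}$ lie in $\{h<n+9k\}$, where $D_n\geq\epsilon_{p+3}\geq e^{-8\kappa k}$. Moreover $\Vert T_{p+2}\Vert\leq2$ and $\lambda/8=5\kappa$. By (\ref{front}) and (\ref{tail}),
$$
\Vert\Gamma_{i,j}-\Gamma'_{i,j}\Vert\leq C\sqrt{\epsilon_p}+C\sqrt{k}\,e^{-5\kappa k}e^{4\kappa k}\leq C\sqrt{\epsilon_p},
$$
where we used $\sqrt{\epsilon_p}\geq e^{-\kappa k/2}$. Let $\Gamma'$ be formed by these nine block diagonals. By (\ref{vertical}) we have $\Vert\Gamma-\Gamma'\Vert\leq C\sqrt{\epsilon_p}$.

We next bound the bandwidth of $\Gamma'$. Consider a nonzero entry in row $(n,x)$ and column $y$, and let $v=v(n,x)$. If $n<0$, then $v=o$ and $d(v,y)=h(y)<(i+5)k\leq5k$. If $n\geq0$, there is a vertex $z$ with
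$$
(x|z)\geq n-k,\qquad h(z)<n+9k,\qquad d(z,y)\leq4k.
$$
Since $(v|x)=n$, inequality (\ref{hyp}) gives $(v|z)\geq n-k-\delta$. Hence
$$
d(v,z)=n+h(z)-2(v|z)\leq11k+2\delta .
$$
Thus $\Gamma'$ has bandwidth $15k+2\delta$. The remaining rows of $B$ satisfy $e_k(M_{\infty}^{-1/2}A)\leq\omega(k)\leq\sqrt{\epsilon_p}$. Altogether,
$$
e_{15k_p+2\delta}(B)^2\leq C\epsilon_p\qquad\mbox{for all }p\geq0.
$$
Given any real $k\geq1$, choose $p$ with $k/\kappa\leq k_p<2k/\kappa$. Since $\kappa\leq1/2$, we have $\epsilon_p\leq2\omega(k)+e^{-k}$. This proves (\ref{main}) on each ball.

\paragraph{Step 4: infinite graphs.}
Let $B^{(r)}$ be the root obtained on the ball of radius $r$, extended by zero, and enumerate $X=\{y_1,y_2,\ldots\}$. By the Gram--Schmidt procedure we may apply a partial isometry of $\ell^2$ at each vertex $x$ so that $B^{(r)}(x,y_i)\in\RR^i\subset\ell^2$ for every $i$. This preserves $(B^{(r)})^*B^{(r)}$ and does not increase $e_k(B^{(r)})$.

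Each entry now stays in a compact set, so a subsequence converges entrywise to an operator $B$. Weak limits of band approximants show that $B$ satisfies (\ref{main}). Balls are finite, and
$$
\sum_{x\,:\,d(x,y)>k}\Vert B^{(r)}(x,y)\Vert^2\leq e_k(B^{(r)})^2
$$
tends to zero as $k\rightarrow\infty$, uniformly in $r$. Hence each column converges in norm, and $B^*B=A$.

\paragraph{Step 5: the number of terms.}
Assume that the degrees are at most $\Delta$. Let $K$ be three times the largest cardinality of a ball of radius $4\delta$. It is bounded in terms of $\delta$ and $\Delta$.

For each integer $k\geq1$, there is a partition of $X$ into cells of diameter at most $4k$ such that every ball of radius $k$ meets at most $K$ cells. Indeed, for $mk\leq h(x)<(m+1)k$, choose a vertex $\pi(x)$ on a geodesic from $o$ to $x$, at distance $n=\max\{0,(m-1)k\}$ from $o$. The cells are the level sets of $(m,\pi)$. A ball of radius $k$ meets at most three of these annuli. If $x$ and $y$ lie in this ball and in the same annulus, then $(x|y)\geq n$. By (\ref{hyp}) we get $(\pi(x)|\pi(y))\geq n-2\delta$, that is, $d(\pi(x),\pi(y))\leq4\delta$.

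This partition has the following consequence.
\begin{quote}
If $T:\ell^2(X;\RR^r)\rightarrow\ell^2(X;\ell^2)$ has bandwidth $k$, then its range is contained in the range of an isometry $V:\ell^2(X;\RR^{Kr})\rightarrow\ell^2(X;\ell^2)$ of bandwidth $5k$.
\end{quote}
To see this, distribute the $K$ copies of $\RR^r$ at each vertex $x$ among the cells within distance $k$ of $x$, giving each of these cells at least one copy. A cell $U$ receives a finite dimensional space, whose dimension is at least the rank of $1_UT$. Let $V$ map this space isometrically onto a subspace of $\ell^2(U;\ell^2)$ containing the range of $1_UT$.

For $j\geq0$, let $\eta_j=e_{2^j}(B)$. Let $V_j$ be the isometry associated with a best approximant of $B$ of bandwidth $2^j$, so that $\Vert B-V_jV_j^*B\Vert\leq\eta_j$. Let $W_j$ be the isometry associated with the row $(V_j,V_{j+1})$. Then $W_j^*V_j$ and $W_j^*V_{j+1}$ are isometries from $\ell^2(X;\RR^K)$ into $\ell^2(X;\RR^{2K^2})$, of bandwidth $60\cdot2^j$. For any isometry $J$, the operator
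$$
\mathcal{U}(J)=\begin{pmatrix}J&I-JJ^*\\0&J^*\end{pmatrix}
$$
is unitary. So $U_j=\mathcal{U}(W_j^*V_j)^*\,\mathcal{U}(W_j^*V_{j+1})$ is a unitary operator of bandwidth $240\cdot2^j$ on $\ell^2(X;\RR^N)$, where $N=K+2K^2$. We set
$$
\widetilde{B}_j=U_0\cdots U_{j-1}\begin{pmatrix}V_j^*B\\0\end{pmatrix}.
$$
Then $\widetilde{B}_j^*\widetilde{B}_j=B^*V_jV_j^*B$ tends to $A$, and
$$
\Vert\widetilde{B}_{j+1}-\widetilde{B}_j\Vert=\Vert W_j^*(V_{j+1}V_{j+1}^*-V_jV_j^*)B\Vert\leq2\eta_j .
$$
By (\ref{main}) the sequence $\eta_j$ is summable, so $\widetilde{B}_j$ converges to a root $\widetilde{B}$ with $N$ terms. Since $\widetilde{B}_j$ is within $\eta_j$ of a matrix of bandwidth $246\cdot2^j$, we have
$$
e_{246\cdot2^j}(\widetilde{B})\leq3\sum_{i\geq j}\eta_i .
$$
When $k$ is doubled, the right hand side of (\ref{main}) is multiplied by at most $\max\{\theta,e^{-1}\}$. Summing a geometric series, we conclude that $\widetilde{B}$ satisfies (\ref{main}) with a larger constant. Theorem~\ref{theo-root} is proved.\qed

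\section{Proof of theorem~\ref{theo-lower}}\label{sec-lower}

Let $r\geq1$ be an integer. We call \emph{$r$-cycle} a simple cycle made of a geodesic arc $v_{-r},\ldots,v_r$ and of a path from $v_r$ to $v_{-r}$ that stays at distance at least $r$ from $v_0$.

\begin{lem}\label{lem-cycle}
A connected graph which is not hyperbolic contains $r$-cycles of length at most $30r$ for arbitrarily large $r$.
\end{lem}

\begin{proof}
For a geodesic triangle with corners $x,y,z$, let $r$ be the largest distance from a vertex of one side to the union of the other two sides. If $r$ is bounded over all triangles, the graph is hyperbolic~\cite[III.H.1.17 and III.H.1.22]{bh}. So $r$ can be taken arbitrarily large. Suppose that it is attained at $v_0\in[x,y]$, and number the vertices $v_j$ of this side consecutively. The set $\Omega=\{d(\cdot,v_0)\geq r\}$ contains the other two sides. In particular $v_r$ and $v_{-r}$ exist. It suffices to join them in $\Omega$ by a path of length at most $28r$, since a shortest such path is simple.

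From $v_r$, follow $[x,y]$ away from $v_0$ until reaching a corner or $v_{2r}$. In the second case, continue by a shortest path to $[x,z]\cup[y,z]$. Do the same from $v_{-r}$. These two paths lie in $\Omega$ and have length at most $2r$. Their endpoints $w,w'$ lie in $[x,z]\cup[y,z]$ and within $3r$ of $v_0$, so $d(w,w')\leq6r$. It remains to join $w$ to $w'$ in $\Omega$ in at most $24r$ steps.

If they lie on the same side, we follow this side. Otherwise we name them so that $w\in[x,z]$ and $w'\in[y,z]$. If $d(w,z)\leq8r$, the path through $z$ has length at most $22r$. In the remaining case, let $u\in[w,z]$ satisfy $d(w,u)=8r$. Then
$$
d(x,u)=d(x,w)+8r\qquad\mbox{and}\qquad d(u,y)\geq d(y,z)-d(u,z)\geq d(y,w')+2r.
$$
It follows that $d(x,u)+d(u,y)\geq d(x,y)+4r$, so $u$ is not within $r$ of $[x,y]$. Therefore $u$ is within $r$ of some $u'\in[y,z]$. Since $d(u,v_0)\geq5r$, a geodesic from $u$ to $u'$ lies in $\Omega$. The path through $w,u,u',w'$ has length at most $8r+r+15r=24r$.
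\end{proof}

Consider an $r$-cycle of length $L$, with $r\geq5$. We continue the numbering $v_j$ around the cycle, with $j\in\ZZ/L\ZZ$. Let $m=\lfloor r/5\rfloor$. Set $\sigma_m=-1$, and $\sigma_j=1$ for the other indices. We define a matrix $A$ of bandwidth one, supported on the cycle, by
$$
\langle Af,f\rangle=\sum_j\left(f(v_{j+1})-\sigma_jf(v_j)\right)^2-\mu\sum_jf(v_j)^2,
\qquad\mu=2-2\cos\frac{\pi}{L}\geq\frac{4}{L^2}.
$$
The first sum is the quadratic form of the antiperiodic Laplacian, whose eigenvalues are $2-2\cos((2j+1)\pi/L)$. Hence $0\leq A\leq4I$. Let $A'$ be defined by the same formula with all signs equal to $1$. The constant function on the cycle satisfies $\langle A'1,1\rangle=-\mu L$. We show that a well localized root of $A$ would force this quantity to be almost nonnegative.

We define three functions supported on the cycle. Let $u_1(v_j)$ increase linearly from $0$ to $1$ for $j\in[0,m]$, equal $1$ on $[m,2m]$, decrease linearly to $0$ on $[2m,3m]$, and vanish elsewhere. Let $u_2(v_j)=u_1(v_{j-2m})$, and let $u_3=1-u_1-u_2$ on the cycle.

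Each point of the support of $u_3$ is at distance greater than $m$ from the support of $u_1$ or from that of $u_2$. For points of the arc this holds because the arc is geodesic. The other points are at distance at least $r\geq5m$ from $v_0$, hence more than $2m$ from the support of $u_1$. In particular, with $k=m/4$,
\begin{equation}\label{nerve}
\mbox{no ball of radius $k$ meets all three supports.}
\end{equation}

Let $f_1$ be obtained from $u_1$ by changing its sign at $v_0,\ldots,v_m$, and let $f_2=u_2$ and $f_3=u_3$. Set $s_{1,3}=s_{3,1}=-1$, and $s_{a,b}=1$ for the other pairs $1\leq a,b\leq3$. Comparing the terms edge by edge, we find that $s_{a,b}\langle Af_a,f_b\rangle=\langle A'u_a,u_b\rangle$. Therefore
\begin{equation}\label{negative}
\sum_{a,b}s_{a,b}\langle Af_a,f_b\rangle=-\mu L,\qquad
\langle Af_a,f_a\rangle\leq\frac{2}{m},\qquad\Vert f_a\Vert^2\leq L .
\end{equation}

Let $B$ be a root of $A$, let $\eta=e_k(B)$, and let $T$ have bandwidth $k$ with $\Vert B-T\Vert=\eta$. By (\ref{nerve}), at each vertex $x$ at least one of the three vectors $(Tf_a)(x)$ vanishes. Every $2\times2$ principal submatrix of $(s_{a,b})$ is positive semidefinite. Summing over $x$, we obtain
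$$
\sum_{a,b}s_{a,b}\langle Tf_a,Tf_b\rangle\geq0 .
$$
On the other hand, the last two estimates in (\ref{negative}) give
$$
\left|\langle Tf_a,Tf_b\rangle-\langle Af_a,f_b\rangle\right|\leq2\eta\sqrt{2L/m}+\eta^2L .
$$
Combining these with the identity in (\ref{negative}), we get
\begin{equation}\label{lower}
\frac{4}{L}\leq18\,\eta\sqrt{2L/m}+9\,\eta^2L .
\end{equation}
If $L\leq30r$, then $L\leq300m$, and (\ref{lower}) implies $\eta L\geq1/200$. Hence $k\,e_k(B)\geq c$ for an absolute constant $c>0$.

It remains to combine infinitely many disjoint cycles. Let $F\subset X$ be finite and nonempty. The graph $X\setminus F$ has finitely many components, and each has finitely many vertices adjacent to $F$. So the path distance of each component exceeds $d$ by at most a constant $C_F$. Up to a bounded additive error in the distances, $X$ is obtained by gluing these components at a single vertex. Finitely many hyperbolic graphs glued at a vertex form a hyperbolic graph, so one of the components is not hyperbolic.

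We apply lemma~\ref{lem-cycle} in this component, with $r$ so large that $m\geq2C_F$. Points at distance greater than $m$ in the component are at distance greater than $m/2=2k$ in $X$. Thus (\ref{nerve}) still holds in $X$. By induction we obtain pairwise disjoint cycles which satisfy (\ref{nerve}), with $L\leq30r$ and $r\rightarrow\infty$. Let $A$ be the direct sum of their matrices, extended by zero. The test functions $f_a$ of a cycle are supported on that cycle, so (\ref{negative}) and (\ref{lower}) hold for each cycle and for every root of $A$. Theorem~\ref{theo-lower} is proved.\qed

\medskip

Inequality (\ref{lower}) holds for $r$-cycles of any length $L$, and it bounds $e_k(B)$ from below by a multiple of $L^{-3/2}$. The graph of a regular tiling of the hyperbolic plane by compact polygons contains pairwise disjoint $r$-cycles with $r\rightarrow\infty$ and $L=e^{O(r)}$. On this hyperbolic graph, some matrix of bandwidth one therefore has no root that decays faster than every exponential. This is why the term $e^{-k}$ cannot be removed from (\ref{main}).

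\end{document}
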